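# One Random Convolutional Network for All Images: Uniform Error Bounds and a Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2017) proved that the output of a random convolutional network approaches an explicit image as the number $N$ of channels grows. For one fixed input and non-overlapping windows, they bounded the angle between the two at rate $N^{-1/4}$. We prove bounds that hold for all inputs simultaneously. For any arrangement of convolution, $l_2$-norm pooling and up-sampling layers, one draw of the filters gives relative error $O(N^{-1/2})$ at every pixel of every image. For strided Gaussian networks of depth $L$ with $D$ input values per output pixel, we determine the worst-case angle up to constants: its expectation has order $\frac1L\sqrt{D\log(2L)/N}$ whenever this quantity is below a constant. In particular, the last layer can be smaller than the input by a factor of order $L^2/\log L$ and still serve all images.

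## 1. Introduction

An untrained convolutional network (CNN) followed by an untrained deconvolutional network (DCN) returns a recognizable copy of its input. He et al. (2017) explained this by showing that the output $\mathbf f$ converges to an image $\mathbf f^*$ whose pixels are weighted norms of their receptive fields. Their Multilayer Variance theorem bounds the angle $\Theta$ between $\mathbf f$ and $\mathbf f^*$. With $L$ layers before the final channel average, it states that with probability $1-\delta$,

$$\sin\Theta\le\sqrt{\nu/\delta}+\Big((L-1)\sqrt{\nu/\delta}\ \prod_i\lambda_i\Big)^{1/2}.\tag{1}$$

Here $\nu$ has order $L/N$, and the factors $\lambda_i\ge1$ depend on the input. The theorem allows at most one route between an input pixel and an output pixel. It also fixes the input before the filters are drawn, so it leaves open whether a single network works on all images. Two lines of work bear on this question: *concentration at fixed inputs* and *uniform concentration*.

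At fixed inputs, Daniely et al. (2016) bound the distance between a random network and its kernel. Novak et al. (2019) identify the infinite-channel limit of CNNs, Nachum et al. (2022) prove concentration for one convolutional layer, and Bassetti et al. (2026) prove large deviation principles. In fully connected networks, the kernel of Cho and Saul (2009) makes angles decay like $1/L$ (Hayou et al., 2019). Jakub and Nica (2024) study the finite-width corrections.

Uniform results mostly concern fully connected networks. Giryes et al. (2016) analyze a layer through Gaussian width. Hand and Voroninski (2019) treat expanding layers, and Ma et al. (2018) adapt their approach to shallow convolutional generators. Cocola (2022) allows widths equal to the input dimension $d$ times a polynomial in $L$, up to logarithms. Buchanan et al. (2021) use martingales across layers to reach widths nearly linear in $L$ and polynomial in $d$. Two recent papers are closest to our sharp rate. Dirksen et al. (2025) use Dudley's and Sudakov's inequalities to show that the Lipschitz constant has order $\sqrt{d\log L}$, at widths $dL^6\log L$. Matzberger and Prochno (2026) show that depth amplifies recovery noise by a factor of order $L$, at widths $dL^3\log L$.

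Our contributions are the following.

First, we make the theorem of He et al. uniform over inputs and over pixels, for every architecture in their model with sub-Gaussian filters. The rate becomes $N^{-1/2}$, the dependence on $\delta$ becomes logarithmic, and the factors $\lambda_i$ and the one-route assumption disappear.

Second, we find the exact order of the worst-case angle for strided networks, including its dependence on depth. The result extends to widths below the dimension of a receptive field, whereas the deep results above require widths above the input dimension. We know of no earlier matching bounds for this problem.

## 2. Preliminaries

### 2.1 Network architecture

Layer $0$ holds the input $X=X^{(0)}$. The vector $X^{(\ell)}_t\in\mathbb R^{N_\ell}$ collects the channels at pixel $t$ of layer $\ell$. For $\ell\ge1$, the pixel has a *window*: an ordered list of pixels of layer $\ell-1$ and blanks, whose length depends only on $\ell$. Its *patch* $Y_t$ concatenates the corresponding vectors, with zeros for blanks. There are three kinds of layers.

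- A convolutional layer sets $X^{(\ell)}_t=\phi_\ell(Y_t)$, where $\phi_\ell(y)=N_\ell^{-1/2}(W_\ell y)_+$. The rows $w_j$ of $W_\ell$ are the filters.
- A pooling layer takes the $l_2$-norm of each channel over the window.
- An up-sampling layer has windows of length one and sets $X^{(\ell)}_t=Y_t$.

Layer $L$ is convolutional, and the output is $\mathbf f_t=N_L^{-1}\sum_j(w_j\cdot Y_t)_+$. This is the random CNN of He et al., and it includes their CNN-DCN networks.

### 2.2 Random distributions

Filters are independent, and within a layer they share a rotation-invariant law. For a unit vector $e$, put $\mu_p^{(\ell)}=\mathbb E(w\cdot e)_+^p$ and $K_p^{(\ell)}=\mu_{2p}^{(\ell)}/(\mu_p^{(\ell)})^2-1$. By homogeneity we may take $\mu_2^{(\ell)}=1$. We write $\mu=\mu_1^{(L)}$.

The filters are *sub-Gaussian* if $\|w\cdot e\|_{L^p}\le\kappa\sqrt p$ for all $p\ge1$. They are *Gaussian* if their law is $\mathcal N(0,2I)$. Positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and, for pyramid networks, on the parameter $m$ defined below.

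## 3. Uniform Theory of Random Convolution

**Notations.** Let $n(s,t)$ be the number of routes from a pixel $s$ to a pixel $t$ of the same or a later layer. For an array $Z$ on one layer, define

$$|Z|_t^2=\sum_s n(s,t)\|Z_s\|^2 .$$

Then $|Z|_t^2=\sum_sn(s,t)|Z|_s^2$ when $s$ runs over any intermediate layer. The convergence value of He et al. is $\mathbf f^*_t=\mu|X|_t$. If $\mathbf f_t^*=0$ then $\mathbf f_t=0$. For inputs with $\mathbf f^*\neq0$ we use

$$\sin\Theta=\min_\lambda\frac{\|\lambda\mathbf f-\mathbf f^*\|}{\|\mathbf f^*\|},\qquad \mathrm{err}=\sup_{X,t:\ \mathbf f_t^*>0}\Big|\frac{\mathbf f_t}{\mathbf f^*_t}-1\Big|,$$

so that $\sup_X\sin\Theta\le\mathrm{err}$.

Let $D_\ell$ be $N_0$ times the largest number of input pixels in a receptive field of layers $0,\dots,\ell$. Two pixels of a layer have the same *type* if the sub-networks computing them agree up to renaming pixels. Let $M$ be the largest number of types in a layer. For sliding windows, $M$ stays bounded as the image grows.

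### 3.1 Convergence

The convergence to $\mathbf f^*$ is uniform, even under a fourth-moment assumption alone.

**Theorem 3.1 (Uniform Convergence).** *Fix the windows and $N_0$. Let the numbers of filters tend to infinity while the moments $\mu_4^{(\ell)}$ stay bounded. Then $\mathrm{err}\to0$ in probability.*

All proofs are in the Appendix.

### 3.2 Variance

We begin with one input, where the second term of (1) can be deleted.

**Theorem 3.2 (Fixed Input).** *Let $\nu=K_1^{(L)}/N_L+\sum_\ell K_2^{(\ell)}/N_\ell$, where the sum is over convolutional layers $\ell<L$. For every architecture and every fixed input, $\mathbb E\sin^2\Theta\le\nu$. Hence $\sin\Theta\le\sqrt{\nu/\delta}$ with probability at least $1-\delta$.*

We now allow the input to be chosen after the filters.

**Theorem 3.3 (Uniform Multilayer Variance).** *Let the filters be sub-Gaussian. For $0<\delta<1$ and any $0=a_0<\dots<a_B=L$, put*

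$$\eta=\sum_{i=1}^B\sqrt{\Big(D_{a_i}+\log\frac{2BM}{\delta}\Big)\Lambda_i},$$

*where $\Lambda_i$ is the sum of $1/N_\ell$ over convolutional layers $\ell\in(a_{i-1},a_i]$. If $\eta\le c$, then $\mathrm{err}\le C\eta$ with probability at least $1-\delta$.*

With $B=1$ and $N$ filters per layer, this gives

$$\mathrm{err}\le C\sqrt{L\,(D_L+\log(2M/\delta))/N}.$$

Finer partitions allow the early layers to be narrow.

When a network down-samples regularly, the dependence on depth can be determined exactly.

**Definition 3.1 (Pyramid network).** Fix an integer $m\ge2$. A pyramid network acts on square grids and has the following properties.

- Each layer is a convolutional or pooling layer with sliding $r_\ell\times r_\ell$ windows and stride $\sigma_\ell$, where $\sigma_\ell\le r_\ell\le m$. Zero padding, if any, is narrower than $r_\ell$.
- Any $m$ consecutive layers include a convolutional layer and a layer of stride at least $2$.
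- Each convolutional layer has $N$ Gaussian filters.

Put $S_\ell=\sigma_1\cdots\sigma_\ell$ and $D=N_0S_L^2$.

**Theorem 3.4 (Sharp Worst-Case Angle).** *For a pyramid network, let*

$$\varepsilon=\frac1L\sqrt{\frac{D\log(2L)}{N}},$$

*and suppose $\varepsilon\le c_*$, where $c_*>0$ depends only on $m$. Then $\mathbb E\sup_X\sin\Theta\le C\varepsilon$.*

*Suppose in addition that there are no pooling layers, that $D\ge2$, and that two output pixels are unaffected by padding and have disjoint receptive fields. Then*

$$c\,\varepsilon\ \le\ \mathbb E\sup_X\sin\Theta\ \le\ C\varepsilon .$$

Up to boundary effects, $D/N$ is the dimension of the input divided by the dimension of layer $L$. A worst-case angle of order $\epsilon$ is therefore reached with $N$ of order $D\log(2L)/(L\epsilon)^2$.

The depth factor comes from the geometry of the features. Inputs with the same local energies end up within distance $O(1/L)$ of each other, and local energies have far fewer than $D$ degrees of freedom. On the other hand, $(2L)^{cD}$ inputs remain $c/L$ apart. The feature set thus has Gaussian width of order $\sqrt{D\log(2L)}/L$. The main technical step shows that this width survives the top layers, where $N$ may be smaller than $D$.

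### 3.3 Difference between the output and the input

Take $L=1$, stride one, size-preserving zero padding, and sub-Gaussian filters with $r$ entries. For a positive one-channel image $X$, let $\bar X$ be its window average. He et al. (2017, Theorem 5.4) prove $\cos\angle(\mathbf f^*,X)\ge\langle X,\bar X\rangle/\|X\|^2$. Here $D_1,M\le r$. So if $N\ge C(r+\log(1/\delta))$, Theorem 3.3 and the triangle inequality show that, with probability at least $1-\delta$, *every* such image satisfies

$$\angle(\mathbf f,X)\le\arccos\frac{\langle X,\bar X\rangle}{\|X\|^2}+C\sqrt{\frac{r+\log(1/\delta)}N}.$$

## 4. Discussion and Conclusions

One random network approximates its convergence value on all images at once. For strided networks, the worst-case angle is governed by a ratio of dimensions, and at a fixed ratio it decreases with depth. This is consistent with the experiments of He et al., in which layer dimension mattered much more than depth.

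Several questions remain open. We do not claim that the product $LD_L$ following Theorem 3.3 is optimal. The lower bound in Theorem 3.4 excludes pooling, and that theorem says nothing when $\varepsilon>c_*$. Like (1), our bounds do not cover max pooling or average pooling.

## A. Proofs of the Uniform Theory

We use the following standard tools (see Vershynin, 2018): Bernstein's inequality, Gaussian concentration, symmetrization and contraction, Dudley's bound, Sudakov's minoration, the Sudakov–Fernique inequality and the majorizing measure theorem. We write $\mathbb E_{\ell-1}$ for expectation given the filters below layer $\ell$.

### A.1 Convergence and the uniform bound

For real $p,q$, the sum $(p_+-q_+)^2+((-p)_+-(-q)_+)^2$ lies between $(p-q)^2/2$ and $(p-q)^2$. Since the filters are symmetric,

$$\tfrac12\|y-y'\|^2\le\Psi(y,y'):=\mathbb E\|\phi(y)-\phi(y')\|^2\le\|y-y'\|^2,\qquad\Psi(y,0)=\|y\|^2.\tag{2}$$

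In a layer with $N$ filters, say that a centered variable $\xi$ has *scale* $A$ if

$$\mathbb Ee^{\lambda\xi}\le e^{C\lambda^2A^2/N}\ \ (|\lambda|A\le cN),\qquad\|\xi\|_{L^p}\le CA\big(\sqrt{p/N}+p/N\big)\ \ (p\ge1).$$

By Hölder's and Minkowski's inequalities, scales add under sums, regardless of dependence. This is how we handle weight sharing. If
$$|\psi(w)|\le(|w\cdot y_1|+|w\cdot y_2|)(|w\cdot y_3|+|w\cdot y_4|),$$
then Bernstein's inequality shows that $N^{-1}\sum_j\psi(w_j)-\mathbb E\psi$ has scale $(\|y_1\|+\|y_2\|)(\|y_3\|+\|y_4\|)$.

Fix a block of layers $(a,a']$ and a pixel $t$ in layer $a'$. Let $\Lambda$ be the sum of $1/N_\ell$ over the convolutional layers of the block. Run a pair $\pi=(Z,Z')$ of arrays on layer $a$ through the block, and put

$$V_\ell=|Z^{(\ell)}-Z'^{(\ell)}|_t^2,\qquad\Xi(\pi)=\sum_{a<\ell\le a'}(V_\ell-\mathbb E_{\ell-1}V_\ell).$$

Pooling and up-sampling preserve $|\cdot|_t$ and do not increase distances. Together with (2), this gives

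$$V_{a'}\le V_a+\Xi(\pi),\quad\text{with equality if }Z'=0.\tag{3}$$

**Lemma A.1.** *Let $\pi=(Z,Z')$, $\tilde\pi=(U,U')$ and $u\ge1$. With probability at least $1-6e^{-u}$,*

$$|\Xi(\pi)-\Xi(\tilde\pi)|\le C\sqrt{u\Lambda}\,e^{Cu\Lambda}\big(|Z-U|_t+|Z'-U'|_t\big)\big(|Z-Z'|_t+|U-U'|_t\big).$$

*Proof.* In a convolutional layer, $0\le V_\ell\le V_{\ell-1}+\xi$, where $\xi=V_\ell-\mathbb E_{\ell-1}V_\ell$ has conditional scale $V_{\ell-1}$. Hence
$$\mathbb E_{\ell-1}V_\ell^u\le e^{Cu^2/N_\ell}V_{\ell-1}^u .$$
For $u\le cN_\ell$ this follows from $1+x\le e^x$ and the exponential moment. For larger $u$ it follows from the $L^u$ bound. The maximal inequality for nonnegative supermartingales now gives $\max_\ell V_\ell\le e^{1+Cu\Lambda}V_a$, except with probability $e^{-u}$. Apply this to each of the four distances in the statement.

Next, for real numbers,

$$|(p_+-p'_+)^2-(q_+-q'_+)^2|\le(|p-q|+|p'-q'|)(|p-p'|+|q-q'|).$$

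By Cauchy–Schwarz over pixels, the $\ell$-th increment of $\Xi(\pi)-\Xi(\tilde\pi)$ has conditional scale $A_{\ell-1}$. Here $A_i$ is the product of the two brackets in the statement, evaluated at layer $i$.

Stop the martingale before the first increment whose scale exceeds $A=e^{1+Cu\Lambda}A_a$. This stopping occurs with probability at most $4e^{-u}$. The stopped sum has exponential moment at most $e^{C\lambda^2A^2\Lambda}$ for $|\lambda|A\le c/\Lambda$. So its absolute value is at most $CA(\sqrt{u\Lambda}+u\Lambda)$, except with probability $2e^{-u}$. ∎

For integers $k\ge1$ define

$$Q_{k,t}(Z,Z')=|Z-Z'|_t^2+4^{-k}\big(|Z|_t^2+|Z'|_t^2\big).$$

Say that a cone $\mathcal S$ of arrays has *entropy* $H\ge1$ at $t$ if, for every $j\ge1$, the set $\{Z\in\mathcal S:|Z|_t\le1\}$ is covered by $e^{Hj}$ balls of $|\cdot|_t$-radius $2^{-j}$.

**Lemma A.2.** *Let $\mathcal S$ be a cone on layer $a$ with entropy $H$ at $t$. Let $u>0$ and $\eta=\sqrt{(H+u)\Lambda}\le c$. With probability at least $1-e^{-u}$, for all $k\ge1$ and all $Z,Z'\in\mathcal S$,*

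$$|\Xi(Z,Z')|\le C\sqrt k\,\eta\,e^{Ck\eta^2}\,Q_{k,t}(Z,Z').\tag{4}$$

*Proof.* For $i\ge0$, let $\mathcal P_i$ consist of the pairs in the unit ball of $\mathcal S$ with $|Z-Z'|_t\le2^{1-i}$. For $j\ge0$, choose a $2^{-i-j}$-net $\mathcal N_{ij}\subset\mathcal P_i$ with at most $e^{CH(i+j+1)}$ elements.

Apply Lemma A.1 with confidence parameter $C'(H+u)(i+j+1)$ to every element of $\mathcal N_{ij}\times\mathcal N_{i,j+1}$. Also compare each $(Z,Z')\in\mathcal N_{i0}$ with $(Z,Z)$, where $\Xi$ vanishes. For large $C'$, the failure probabilities sum to at most $e^{-u}$.

Since $\Xi$ is continuous, telescoping along nearest net points gives

$$\sup_{\mathcal P_i}|\Xi|\le C4^{-i}\sum_{j\ge0}2^{-j}\sqrt{i+j+1}\,\eta\,e^{C(i+j+1)\eta^2}\le C4^{-i}\sqrt{i+1}\,\eta\,e^{C(i+1)\eta^2}.$$

The series converges because $\eta\le c$.

Given a pair, scale it so that $\max(|Z|_t,|Z'|_t)=1$. Take the largest $i\le k$ for which it lies in $\mathcal P_i$. Then $4^{-i}\le Q_{k,t}(Z,Z')$, which proves (4). ∎

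**Lemma A.3.** *Take consecutive blocks with ends $0=a_0<\dots<a_B$. Put $\eta_i=\sqrt{(D_{a_i}+u)\Lambda_i}$ and suppose $\eta=\sum_i\eta_i\le c$. With probability at least $1-BMe^{-u}$, the following hold for every $i$.*

1. *Inequality (4) holds with $\eta_i$ for block $i$, at every pixel of layer $a_i$, for the features of any two inputs.*
2. *For every pixel $t$ in a layer $\ell\ge a_i$ and every input, $e^{-C\eta}|X|_t^2\le|X^{(a_i)}|_t^2\le e^{C\eta}|X|_t^2$. The cone of all $X^{(a_i)}$ has entropy $CD_\ell$ at $t$.*

*Proof.* Suppose statement 1 holds for the first $i$ blocks. By (3) and (4), block $j\le i$ multiplies squared norms by a factor in $[e^{-C\eta_j},e^{C\eta_j}]$. It multiplies $Q_k$ by at most $e^{Ck\eta_j}$. These inequalities can be summed over pixels $s$ with weights $n(s,t)$. This gives the norm bounds in statement 2 and, for small $c$,

$$Q_{k,t}(X^{(a_i)},X'^{(a_i)})\le2^kQ_{k,t}(X,X').$$

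The inputs with $|X^{(a_i)}|_t\le1$ satisfy $|X|_t\le\sqrt2$, and $|\cdot|_t$ involves at most $D_\ell$ input coordinates. So these inputs have a $2^{-k}$-net of size $e^{CD_\ell k}$. By the last display, its image is a $\sqrt5\,2^{-k/2}$-net of their features. Taking $k=2j+3$ proves the entropy bound, with a constant independent of $i$.

Now condition on the first $i$ blocks, and apply Lemma A.2 to one pixel of each type in layer $a_{i+1}$. This gives statement 1 for the next block, except with probability $Me^{-u}$. ∎

**Proof of Theorem 3.3.** Remove layer $L$ from the last block and apply Lemma A.3 with $u=\log(2BM/\delta)$. The patches at each output pixel then form a cone of entropy $CD_L$, and $\|Y_t\|=(1\pm C\eta)|X|_t$.

The process $N_L^{-1}\sum_j(w_j\cdot y)_+-\mu\|y\|$ is centered and vanishes at $0$. Its increments have sub-Gaussian norm at most $C\|y-y'\|/\sqrt{N_L}$. By Dudley's bound, its absolute value is at most $C\sqrt{(D_L+u)/N_L}\,\|y\|$ on the cone, except with probability $e^{-u}$ per type.

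Hölder's inequality gives $\mu\ge(\mu_4^{(L)})^{-1/2}\ge c$, so $\mathrm{err}\le C\eta$. The total failure probability is at most $(B+1)Me^{-u}\le\delta$. ∎

**Proof of Theorem 3.1.** Write $w_j=R_jU_j$. Here $U_j$ is uniform on the sphere for which $\mathbb E(U_j\cdot e)_+^2=1$, and $R_j\ge0$ is independent of it. The $U_j$ are sub-Gaussian with an absolute constant. Also $\mathbb ER_j^2=1$, $\mathbb ER_j^4\le\mu_4$ and $\mathbb ER_j\ge\mu_4^{-1/2}$.

Condition on the radii. Up to scalar factors, the network has filters $U_j$, and each average over filters has weights $\alpha_j$ in place of $1/N$. The weights are proportional to $R_j^2$ in hidden layers and to $R_j$ in the output. The concentration inequalities used above hold for weighted averages with $N$ replaced by $1/\max_j\alpha_j$. Hence so does Theorem 3.3.

By Chebyshev's inequality, the scalar factors $N^{-1}\sum_jR_j^2$ and $N^{-1}\sum_jR_j/\mathbb ER_1$ tend to $1$ in probability. Since $\mathbb E\max_jR_j^2\le\sqrt{N\mu_4}$, we also have $\max_j\alpha_j\to0$ in probability. The theorem follows. ∎

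### A.2 Variance at a fixed input

**Proof of Theorem 3.2.** Ignore pixels with $|X|_t=0$. The ratio $\|Y_t\|^2/|X|_t^2$ is a deterministic convex combination of the ratios $\|X_s^{(\ell-1)}\|^2/|X|_s^2$. A convolution multiplies it by a variable with conditional mean $1$ and second moment $1+K_2^{(\ell)}/N_\ell$. Other layers leave it unchanged.

So at an output pixel, $R=\|Y_t\|^2/|X|_t^2$ satisfies $\mathbb ER=1$ and
$$\mathbb ER^2\le A:=\prod_\ell(1+K_2^{(\ell)}/N_\ell),$$
where the product is over convolutional layers $\ell<L$.

Let $\rho=\mathbf f_t/\mathbf f_t^*$. Then $\mathbb E\rho^2=A':=1+K_1^{(L)}/N_L$, and Hölder's inequality gives $\mathbb E\rho=\mathbb E\sqrt R\ge A^{-1/2}$. With $\lambda=A^{-1/2}/A'$,

$$\mathbb E(\lambda\rho-1)^2\le1-\frac1{AA'}\le\log(AA')\le\nu .$$

Multiply by $(\mathbf f_t^*)^2$ and sum over $t$. Markov's inequality gives the second claim. ∎

### A.3 The sharp rate

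Write $\mathrm{gw}(\mathcal Y)=\mathbb E\sup_{y\in\mathcal Y}\gamma\cdot y$ for the Gaussian width, where $\gamma$ is standard Gaussian. We need two known facts about one layer.

First, let $\theta$ be the angle between $y$ and $y'$, taken to be $0$ if either vanishes. Cho and Saul (2009) give

$$\Psi(y,y')=\|y-y'\|^2-\frac2\pi\|y\|\|y'\|\int_0^\theta x\sin x\,dx .$$

The integral lies between $c\theta^3$ and $\theta(1-\cos\theta)$. With (2), this yields

$$\max\{\tfrac12,1-\tfrac\theta\pi\}\|y-y'\|^2\le\Psi(y,y')\le\|y-y'\|^2-c\|y\|\|y'\|\theta^3.\tag{5}$$

Second, consider a class of functions $F$ with sub-Gaussian norm at most $\rho$ and Talagrand functional $\gamma_2$ in that norm. For $u\ge1$, with probability at least $1-e^{-u}$,

$$\sup_F\Big|\frac1N\sum_jF(w_j)^2-\mathbb EF^2\Big|\le C(\rho\chi+\chi^2),\qquad\chi=\frac{\gamma_2+\rho\sqrt u}{\sqrt N}$$

(Dirksen, 2015, Theorem 5.5). Apply this to $F=(w\cdot y)_+-(w\cdot y')_+$, with $y,y'$ in a subset $\mathcal Y$ of the ball of radius $2$. The majorizing measure theorem gives $\gamma_2\le C\,\mathrm{gw}(\mathcal Y)$. So for each $\rho>0$, with probability at least $1-e^{-u}$,

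$$\sup_{\|y-y'\|\le\rho}\big|\|\phi(y)-\phi(y')\|^2-\Psi(y,y')\big|\le C(\rho\chi+\chi^2),\qquad\chi=\frac{\mathrm{gw}(\mathcal Y)+\sqrt u}{\sqrt N}.\tag{6}$$

**Geometry of a pyramid network.** For $i\le\ell$ we have $S_\ell/S_i\ge2^{\lfloor(\ell-i)/m\rfloor}$. The pixels of layer $i$ that reach a given pixel of layer $\ell$ lie in a square of side
$$1+\sum_{i<j\le\ell}(r_j-1)S_{j-1}/S_i\le CS_\ell/S_i .$$
Thus $D_\ell\le CN_0S_\ell^2$.

The number $p_\ell$ of rows affected by padding on one side satisfies $p_\ell\le(p_{\ell-1}+m)/\sigma_\ell+1$. So $p_\ell\le C$, and hence $M\le C$.

Put
$$\varepsilon_\ell=\varepsilon S_\ell/S_L,\qquad\omega_\ell=\sqrt N\varepsilon_\ell,\qquad\tau=L^{-2},\qquad a=\lfloor L/4\rfloor,\qquad h=\lfloor L/2\rfloor .$$
Geometric growth gives $\sum_{i\le\ell}\varepsilon_i^p\le C\varepsilon_\ell^p$ for $p\in\{\frac14,1\}$, and $\omega_L\ge cL$. It also gives $N\ge c\,c_*^{-2}2^{L/m}$. By taking $c_*$ small, we may therefore assume that $N$ exceeds any fixed polynomial in $L$.

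We fix a small constant $c_1$ first, and then choose $c_*$. Let $b\le L-1$ be the largest index with $\varepsilon_b\le c_1/L$. Then $b\ge h$. If $b<L-1$, then $L>c_1/c_*$ is large, and $\varepsilon_i>c_1/L$ and $S_L/S_i\le L$ for all $i>b$.

**The first $b$ layers.** Apply Lemma A.3 to layers $1,\dots,b$, with one layer per block and $u=\sqrt N$. Use (4) with $k=\lceil\log_2(2L)\rceil$. Then the patches $y,y'$ of any two inputs at a pixel of a convolutional layer $\ell\le b$ satisfy

$$\big|\|\phi(y)-\phi(y')\|^2-\Psi(y,y')\big|\le\zeta_\ell\big(\|y-y'\|^2+\tau\|y\|^2+\tau\|y'\|^2\big),\tag{7}$$

where $\zeta_\ell=CL\varepsilon_\ell+C\sqrt{\log(2L)}\,N^{-1/4}$. We have $\sum_{\ell\le b}\zeta_\ell\le Cc_1$, which also verifies the hypothesis of Lemma A.3. Moreover $\sum_{\ell\le h}\zeta_\ell\le c_1/L$.

Taking $y'=0$ shows that $|X^{(i)}|_t^2/|X|_t^2$ is within $1/4$ of $1$ for $i\le b$, and within $1/L$ of $1$ for $i\le h$. The next three lemmas are stated on this event.

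For a pixel $t$ in layer $a$ or later, define the distance between local energies by

$$d_t(X,X')^2=\sum_{s\text{ in layer }a}n(s,t)\big(|X|_s-|X'|_s\big)^2 .$$

Then $\big||X|_t-|X'|_t\big|\le d_t$, and $d_t^2=\sum_sn(s,t)d_s^2$ over any intermediate layer.

Let $\mathcal B_t=\{X:|X|_t\le1\}$. For $\mathcal B\subset\mathcal B_t$, let $\mathrm{gw}_i(t,\mathcal B)$ be the Gaussian width of
$$\big\{(\sqrt{n(s,t)}\,X_s^{(i)})_s:X\in\mathcal B\big\}.$$
If $t$ is in layer $i+1$, this is the width of the corresponding set of patches at $t$.

**Lemma A.4.** *Let $h\le i\le b$, and let $t$ be a pixel of a layer $\ell\ge i$. Then*

$$|X^{(i)}-X'^{(i)}|_t\le Cd_t(X,X')+\frac CL\big(|X|_t^2+|X'|_t^2\big)^{1/2},\tag{8}$$

*and $\mathrm{gw}_i(t,\mathcal B_t)\le C\omega_\ell$.*

*Proof.* Normalize $|X|_t^2+|X'|_t^2=1$. Put $\beta=d_t^2+\tau$ and $V_j=|X^{(j)}-X'^{(j)}|_t^2+2\tau$. For a convolutional layer $j\le i$ with patches $y_s,y_s'$, inequalities (5) and (7) give

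$$V_j\le(1+\zeta_j)V_{j-1}-cT_j,\qquad T_j=\sum_sn(s,t)\|y_s\|\|y_s'\|\theta_s^3 .$$

Pooling does not increase $V_j$. Hence $U_j=V_j/\prod_{j'\le j}(1+\zeta_{j'})$ is nonincreasing, lies in $[V_j/2,V_j]$, and is at most $4$.

If $a<j\le h$, then $\big|\|y_s\|-\|y_s'\|\big|\le d_s+(|X|_s+|X'|_s)/L$. Also
$$\|y_s-y_s'\|^2\le(\|y_s\|-\|y_s'\|)^2+\|y_s\|\|y_s'\|\theta_s^2 .$$
Since $\sum_sn(s,t)\|y_s\|\|y_s'\|\le1$, Hölder's inequality gives $V_{j-1}\le C_0\beta+T_j^{2/3}$ for a constant $C_0$.

Suppose $U_h\ge2C_0\beta$. Then each convolutional layer in $(a,h]$ satisfies $U_j\le U_{j-1}-cU_{j-1}^{3/2}$, so it increases $U^{-1/2}$ by at least a constant. There are at least $\lfloor(h-a)/m\rfloor$ such layers, so $U_h\le C\tau$. In either case $U_i\le U_h\le C\beta$, which proves (8).

On $\mathcal B_t$, the distance $d_t$ is a Euclidean distance between points of a unit ball. Its dimension is at most $C(S_\ell/S_a)^2\le CS_\ell^2/L^2$. By (8), the feature set therefore has log covering number at most $C\omega_\ell^2$ at radius $C/L$. At any radius $\rho$, Lemma A.3 bounds its log covering number by $CD_\ell\log(2+1/\rho)$. Dudley's bound gives

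$$\mathrm{gw}_i(t,\mathcal B_t)\le C\omega_\ell+C\int_0^{C/L}\sqrt{D_\ell\log(2+1/\rho)}\,d\rho\le C\omega_\ell .\qquad∎$$

**Lemma A.5.** *Suppose there is no pooling and $D\ge2$. Let $t$ be an output pixel unaffected by padding. There is a deterministic finite set $\mathcal C$ of inputs, supported in the receptive field of $t$, such that $|X|_t=1$ and $\|\mathbf f^*\|\le C$ on $\mathcal C$, and $\mathrm{gw}_b(t,\mathcal C)\ge c\,\omega_L$.*

*Proof.* On the infinite grid, $n(s,t)$ depends only on $s-S_Lt$. It is positive on a square of side between $S_L$ and $CS_L$. In each residue class modulo $S_L$, select an input pixel with the most routes to $t$. Padding only removes routes, so each selected pixel satisfies $\sum_{t'}n(s,t')\le Cn(s,t)$. Hence inputs supported on these $S_L^2$ pixels have $\|\mathbf f^*\|\le C|X|_t$.

The vectors $\sqrt{n(s,t)}X_s$ on the selected pixels have $D$ coordinates in total. Form $p=\lfloor D/2\rfloor$ pairs of coordinates, and set any leftover coordinate to zero. Give each pair the value $(\cos\alpha,\sin\alpha)/\sqrt p$, where $\alpha$ is one of $16L$ equally spaced angles in $[\pi/6,\pi/3]$. A greedy choice produces a set $\mathcal C$ of at least
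$$\frac{(16L)^p}{2^p(16L)^{p/2}}=(4L)^{p/2}$$
such inputs, any two of which differ in more than $p/2$ pairs.

For vectors $y,y'$, write $\Delta=\|y-y'\|^2$, $\Sigma=\|y\|^2+\|y'\|^2$ and $G(y,y')=\min\{\Delta,\tau\Sigma\}$. The function $G$ is homogeneous of degree two and superadditive under concatenation. For distinct $X,X'\in\mathcal C$, put
$$G_j=\sum_sn(s,t)\,G(X_s^{(j)},X_s'^{(j)}).$$
Each differing pair contributes at least $c\tau/p$ to $G_0$, so $G_0\ge c\tau$.

We claim that patches in a layer $j\le b$ satisfy

$$G(\phi(y),\phi(y'))\ge e^{-C/L}G(y,y')-9\zeta_j\tau\Sigma .$$

For the second entry of the minimum, (7) gives $\|\phi(y)\|^2+\|\phi(y')\|^2\ge(1-2\zeta_j)\Sigma$. For the first entry there are two cases.

- If $\Delta\ge8\tau\Sigma$, then (5), (7) and $\zeta_j\le1/4$ give $\|\phi(y)-\phi(y')\|^2\ge\tau\Sigma$.
- If $\Delta<8\tau\Sigma$, then $\theta\le C/L$, because $\Delta\ge c\Sigma\theta^2$ always holds. So (5) and (7) give $\|\phi(y)-\phi(y')\|^2\ge e^{-C/L}\Delta-9\zeta_j\tau\Sigma$.

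Summing the claim over pixels gives $G_j\ge e^{-C/L}G_{j-1}-36\zeta_j\tau$. For small $c_1$ it follows that $|X^{(b)}-X'^{(b)}|_t^2\ge G_b\ge c\tau$. Sudakov's minoration now gives
$$\mathrm{gw}_b(t,\mathcal C)\ge \frac cL\sqrt{\log|\mathcal C|}\ge c\,\omega_L .\qquad∎$$

Above layer $b$ there are too few filters for (7). We linearize instead, using the observation that a small perturbation changes few ReLU signs, as in Allen-Zhu et al. (2019).

**Lemma A.6.** *Except with probability $CL^2(\log N)e^{-\sqrt N}$, the following hold for all $b<i<L$.*

1. *Every pixel $s$ of layer $i$ satisfies $\frac12|X|_s^2\le\|X_s^{(i)}\|^2\le2|X|_s^2$ for all $X$.*
2. *Every pixel $t$ of a layer $\ell>i$ satisfies $\mathrm{gw}_i(t,\mathcal B_t)\le C\omega_\ell$.*
3. *In the setting of Lemma A.5, $\mathrm{gw}_i(t,\mathcal C)\ge c\,\omega_L$.*

*Proof.* We argue by induction, conditioning on the layers below $i$. We show that layer $i$ has three effects.

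- It adds at most $C\varepsilon_i$ to the relative error of squared norms.
- It adds at most $C\varepsilon_i$ to the coefficient $C/L$ in (8), and leaves the coefficient of $d_t$ unchanged.
- If it is convolutional, it changes each width in the statement by at most $C\omega_\ell\varepsilon_i^{1/4}$.

The constants depend only on the inductive bounds: statement 1, and widths at most twice the bound in Lemma A.4. Since $\sum_i\varepsilon_i^{1/4}\le Cc_*^{1/4}$, the induction closes for small $c_*$. Since $\varepsilon_i>c_1/L$, the second coefficient in (8) is at most $C\varepsilon_i$ at layer $i$.

A pooling layer preserves the first two estimates and, by Sudakov–Fernique, increases no width. So let layer $i$ be convolutional, with matrix $W$.

*Norms and distances.* The patch set $\mathcal Y_s=\{Y_s:X\in\mathcal B_s\}$ has width at most $C\omega_i$. Apply (6) with $u=\sqrt N$, so that $\chi\le C\varepsilon_i$. Do this for $W$ and $-W$, for each type, and for the $O(\log N)$ dyadic radii from $\chi$ up to the diameter. Throughout $\mathcal Y_s$ we obtain

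$$\big|\|\phi(y)\|^2-\|y\|^2\big|\le C\varepsilon_i,\qquad\|\phi(y)-\phi(y')\|\le\|y-y'\|+C\varepsilon_i .$$

Homogeneity and Minkowski's inequality give the first two effects. Since $Wy=(Wy)_+-(-Wy)_+$ and $|X|_s\le|X'|_s+d_s$, we also obtain

$$N^{-1/2}\|W(Y_s-Y_s')\|\le Cd_s(X,X')+C\varepsilon_i|X'|_s .\tag{9}$$

*Linearization.* Fix $t$ in a layer $\ell>i$, and let $\mathcal B$ be $\mathcal B_t$ or $\mathcal C$. Let $s$ range over the $P$ pixels of layer $i$ that reach $t$. Then $P\le C(\varepsilon_\ell/\varepsilon_i)^2\le CL^2$.

Put $y_s=\sqrt{n(s,t)}\,Y_s$. As $X$ ranges over $\mathcal B$, the vectors $(y_s)_s$ form a set of width $\mathrm{gw}_{i-1}(t,\mathcal B)$. The vectors $(\phi(y_s))_s$ form a set of width $\mathrm{gw}_i(t,\mathcal B)$. Both sets lie in the ball of radius $2$.

Partition $\mathcal B$ into cells of $d_t$-diameter at most $L^{-4}$. The logarithm of their number is at most $C(S_L/S_a)^2\log L$. Now $S_L^2\le NL^2$, while $S_a$ is exponential in $L$ and $L$ is large. So this logarithm is at most $H:=NL^{-20}$. Also $H\ge\sqrt N$.

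Fix a cell and a point in it, with vectors $y_s^0$. Let $e_s=y_s^0/\|y_s^0\|$, or a fixed unit vector if $y_s^0=0$. Let $I_s$ be the diagonal matrix with entries $\mathbf 1\{w_j\cdot e_s>0\}$, and put $v_s=y_s-y_s^0$. Define $R_s$ by

$$\phi(y_s)=\phi(y_s^0)+N^{-1/2}I_sWv_s+R_s .$$

The $j$-th coordinate of $R_s$ has absolute value at most $N^{-1/2}|w_j\cdot v_s|$. It vanishes unless $|w_j\cdot v_s|>|w_j\cdot y_s^0|$.

Take independent standard Gaussian vectors $\gamma_s\in\mathbb R^N$, and put $z_s=N^{-1/2}W^\top I_s\gamma_s$. Then

$$\sum_s\gamma_s\cdot\phi(y_s)=\sum_s\gamma_s\cdot\phi(y_s^0)+\sum_sz_s\cdot v_s+\sum_s\gamma_s\cdot R_s .\tag{10}$$

For this cell we use $O(P^2)$ events, each failing with probability at most $e^{-3H}$.

*The remainder.* Put $\beta=\varepsilon_i^{2/3}$, so that $\beta N$ is much larger than $H$. By Chernoff bounds and a union bound over subsets, we may assume for each $s$ that:

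- at most $2\beta N$ indices satisfy $|w_j\cdot e_s|\le\beta$;
- $\|\gamma_s\|\le2\sqrt N$;
- any $C\beta N$ coordinates of $\gamma_s$ have norm at most $C\sqrt{N\beta\log(1/\beta)}\le C\sqrt N\varepsilon_i^{1/4}$.

By (9), throughout the cell,
$$\|R_s\|\le N^{-1/2}\|Wv_s\|\le CL^{-4}+C\varepsilon_i\|y_s^0\| .$$

If $\|y_s^0\|\ge L^{-3}$, the right side is at most $C\varepsilon_i\|y_s^0\|$. Then at most $CN\varepsilon_i^2/\beta^2=C\beta N$ indices satisfy $|w_j\cdot v_s|>\beta\|y_s^0\|$. So $R_s$ has at most $C\beta N$ nonzero coordinates, and $|\gamma_s\cdot R_s|\le C\sqrt N\varepsilon_i^{5/4}\|y_s^0\|$.

If $\|y_s^0\|<L^{-3}$, then $|\gamma_s\cdot R_s|\le C\sqrt N\varepsilon_iL^{-3}$. Summing over $s$,

$$\sum_s|\gamma_s\cdot R_s|\le C\sqrt N\big(\varepsilon_i^{5/4}\sqrt P+P\varepsilon_iL^{-3}\big)\le C\omega_\ell\varepsilon_i^{1/4}.$$

*The linear term.* Let $\Pi$ be the projection onto the span of the $e_s$. The matrices $I_s$ depend only on $W\Pi$. Given $W\Pi$ and the $\gamma_s$, the vector $((I-\Pi)z_s)_s$ is centered Gaussian with covariance $\Gamma\otimes(I-\Pi)$, where
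$$\Gamma_{ss'}=\frac2N(I_s\gamma_s)\cdot(I_{s'}\gamma_{s'}).$$
On an enlarged probability space it therefore equals $(\Gamma^{1/2}\otimes(I-\Pi))g$. Here $g=(g_s)_s$ is standard Gaussian of dimension at most $Pm^2N$.

By Bernstein's inequality and Gaussian tail bounds, we may assume that:

- each entry of $\Gamma-I$ has absolute value at most $C\sqrt{H/N}$;
- in a fixed orthonormal basis of the range of $\Pi$, each coordinate of $\Pi z_s$ and $\Pi g_s$ has absolute value at most $C\sqrt H$;
- $\|g\|\le C\sqrt{PN}$.

Since $\|\Gamma^{1/2}-I\|\le\|\Gamma-I\|\le CP\sqrt{H/N}$, it follows that
$$\|z-g\|\le CP^{3/2}\sqrt H\le C\sqrt NL^{-7}.$$

*Combining the cells.* By Gaussian concentration, we may assume that the first sum on the right of (10) is $O(\sqrt H)$. We may also assume that the supremum of $g\cdot v$ over the cell is within $C\sqrt H$ of the cell's width at layer $i-1$. The width of a union of $e^H$ subsets of a ball of radius $2$ exceeds the largest of their widths by at most $C\sqrt H$. Finally, $\sqrt NL^{-7}\le C\omega_\ell\varepsilon_i^{1/4}$.

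Thus, whenever $W$ satisfies the norm and distance bounds above, and outside a joint event of probability $CP^2e^{-2H}$,

$$\Big|\sup_{X\in\mathcal B}\sum_s\gamma_s\cdot\phi(y_s)-\mathrm{gw}_{i-1}(t,\mathcal B)\Big|\le C\omega_\ell\varepsilon_i^{1/4}.$$

For each such $W$, the supremum is within $C$ of its mean $\mathrm{gw}_i(t,\mathcal B)$ with probability at least $1/2$ over the $\gamma_s$. So the set of such $W$ that violate the third effect has probability at most $2CP^2e^{-2H}\le e^{-\sqrt N}$. A union bound over $i$, $\ell$ and the types completes the induction. ∎

**Proof of Theorem 3.4.** Let $\mathcal G_i$ be the event that the preceding estimates hold through layer $i$. It depends only on the filters of those layers, and
$$\Pr(\mathcal G_{L-1}^c)\le C/\sqrt N\le C\varepsilon .$$

*Upper bound.* Recall $\mathcal Y_s=\{Y_s:X\in\mathcal B_s\}$, and let $F(y)=N^{-1}\sum_j(w_j\cdot y)_+$ be the output map. Taking maxima over the pixels $s$ of the layer, define

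$$E_\ell=\max_s\sup_{y\in\mathcal Y_s}\big|\|\phi_\ell(y)\|^2-\|y\|^2\big|,\qquad E_L=\max_s\sup_{y\in\mathcal Y_s}\big|F(y)-\mu\|y\|\big|.$$

The first definition is for convolutional layers $\ell<L$. Set $E_\ell=0$ for pooling layers. If $|X|_t=1$ at an output pixel, telescoping gives $\big|\|Y_t\|^2-1\big|\le\sum_{\ell<L}E_\ell$. Hence $\mathrm{err}\le C\sum_{\ell\le L}E_\ell$.

On $\mathcal G_{\ell-1}$ we have

$$\mathbb E_{\ell-1}E_\ell\le\frac{C\,(1+\max_s\mathrm{gw}(\mathcal Y_s))}{\sqrt N}.$$

For $\ell<L$ this follows by integrating (6). For $\ell=L$ it follows from symmetrization and contraction. Both cases use $M\le C$.

For $\ell\le h$, Lemma A.3 and Dudley's bound show that the width is at most $C\sqrt{D_\ell}$. These terms sum to at most $C\sqrt{N_0}S_h\le C\omega_L$. For $\ell>h$, Lemmas A.4 and A.6 show that the width is at most $C\omega_\ell$, and these terms also sum to at most $C\omega_L$. Since $L\le C\omega_L$, we get $\mathbb E[\mathrm{err};\mathcal G_{L-1}]\le C\varepsilon$. Off this event we use $\sin\Theta\le1$.

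*Lower bound.* Let $t,t'$ be the two output pixels in the statement. Condition on the first $L-1$ layers, and assume $\mathcal G_{L-1}$. Let $\mathcal Y$ be the set of patches at $t$ of the inputs in $\mathcal C$. By Lemmas A.5 and A.6, $\mathrm{gw}(\mathcal Y)\ge c\,\omega_L$. Write $\operatorname{osc}$ for the maximum minus the minimum over $\mathcal Y$.

The output maps for $W_L$ and $-W_L$ have the same law. Their difference is $y\mapsto\bar w\cdot y$, where $\bar w\sim\mathcal N(0,2I/N)$ is the mean filter. Therefore

$$\mathbb E_{L-1}\operatorname{osc}F\ge\tfrac12\,\mathbb E_{L-1}\operatorname{osc}(\bar w\cdot y)=\sqrt{2/N}\,\mathrm{gw}(\mathcal Y)\ge c\,\varepsilon .$$

The variable $\max_{\mathcal Y}F$ dominates $\operatorname{osc}F$, has mean at most $2$, and is $C/\sqrt N$-Lipschitz in $W_L$. So the event $\max F>3$ contributes at most $Ce^{-cN}$ to the expectation on the left. Since $\varepsilon\ge c/\sqrt N$ and $N$ is large,
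$$\mathbb E_{L-1}[\operatorname{osc}F;\ \max F\le3]\ge c\,\varepsilon .$$

Now build one image. Place the maximizing member of $\mathcal C$ in the receptive field of $t$, and a translate of the minimizing member in the receptive field of $t'$. Then $\mathbf f_t=\max F$, $\mathbf f_{t'}=\min F$, $\mathbf f_t^*=\mathbf f_{t'}^*=\mu$ and $\|\mathbf f^*\|\le C$. When $0<\max F\le3$, these two coordinates alone give, for every $\lambda$,

$$\|\lambda\mathbf f-\mathbf f^*\|\ge\frac{\mu\,|\mathbf f_t-\mathbf f_{t'}|}{\sqrt{\mathbf f_t^2+\mathbf f_{t'}^2}}\ge c\operatorname{osc}F .$$

Thus $\sup_X\sin\Theta\ge c\operatorname{osc}F$ whenever $\max F\le3$. Since $\Pr(\mathcal G_{L-1})\ge1/2$, taking expectations completes the proof. ∎

## References

Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Bassetti, F., De Palma, V., and Ladelli, L. Large deviation principles for convolutional Bayesian neural networks. arXiv:2603.06023, 2026.

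Buchanan, S., Gilboa, D., and Wright, J. Deep networks and the multiple manifold problem. *ICLR*, 2021.

Cho, Y. and Saul, L. Kernel methods for deep learning. *NIPS*, 2009.

Cocola, J. Signal recovery with non-expansive generative network priors. arXiv:2204.13599, 2022.

Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NIPS*, 2016.

Dirksen, S. Tail bounds via generic chaining. *Electronic Journal of Probability*, 20, 2015.

Dirksen, S., Finke, P., Geuchen, P., Stöger, D., and Voigtlaender, F. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025 (revised version).

Giryes, R., Sapiro, G., and Bronstein, A. Deep neural networks with random Gaussian weights: A universal classification strategy? *IEEE Transactions on Signal Processing*, 2016.

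Hand, P. and Voroninski, V. Global guarantees for enforcing deep generative priors by empirical risk. *IEEE Transactions on Information Theory*, 66, 2019.

Hayou, S., Doucet, A., and Rousseau, J. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

He, K., Wang, J., Li, H., Shu, Y., Zhang, M., Zhu, M., Wang, L., and Hopcroft, J. E. Randomness in deconvolutional networks for visual representation. arXiv:1704.00330, 2017.

Jakub, C. and Nica, M. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. *JMLR*, 25, 2024.

Ma, F., Ayaz, U., and Karaman, S. Invertibility of convolutional generative networks from partial measurements. *NeurIPS*, 2018.

Matzberger, S. and Prochno, J. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

Nachum, I., Hązła, J., Gastpar, M., and Khina, A. A Johnson–Lindenstrauss framework for randomly initialized CNNs. *ICLR*, 2022.

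Novak, R., et al. Bayesian deep convolutional networks with many channels are Gaussian processes. *ICLR*, 2019.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
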